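# Least-Gain Descent: Nonsmooth Convex Losses Can Be Trained One Bit at a Time at a Near-Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bit freezing lowers the communication cost of federated learning by letting a client choose between only two values for each weight. Whether such choices suffice to minimize a loss is least clear for nonsmooth losses, where coordinate descent is known to stall. This paper shows that the stalling can be avoided by improving the loss as little as possible. The proposed method, Least-Gain Descent (LGD), changes one weight per step, never increases the loss, and sees only the order of the losses along that axis. It nevertheless minimizes every Lipschitz convex loss, and it reaches approximate stationary points of Lipschitz non-convex losses. For convex losses with $d$ quantized weights, it attains normalized accuracy $\varepsilon$ from $O(d\varepsilon^{-2}\log^2(1/\varepsilon))$ one-bit replies. In high dimension this is optimal up to logarithms, even among methods that see loss values. The method extends to heterogeneous clients. Finally, the step size between the two candidates has to be learned. With $m$-bit weights, LGD reaches error $O(\sqrt m\,2^{-m/4})$, whereas exact training of bit-planes has an error floor of $\Omega(1/m)$ under every bit selection strategy.

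## I. Introduction

Federated learning (FL) trains a shared model on data that remain with the clients [1]. Its cost is often dominated by communication. FedBiF, proposed by Li et al. [2], stores each weight with $m$ bits and lets a client train only one of them per round. Its convergence analysis, however, covers smooth losses with all $m$ bits activated. Li et al. name adaptive bit selection and a learnable step size as directions for future work.

Behind these directions lies a basic question. A client that trains one bit reports which of two values gives the smaller loss. **Are such reports enough to minimize the loss, and at what cost?**

For nonsmooth losses there is a classical reason for doubt. Consider
$$f(w)=|w_1-w_2|+\tfrac1{10}(w_1+w_2)\quad\text{on }[0,1]^2 .$$
Minimizing over either weight moves the model onto the diagonal, where no change of a single weight helps. A random initialization does not prevent this. Smoothing is also unavailable, because the reports contain no loss values to average.

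To solve this problem, we propose **Least-Gain Descent (LGD)**. Each step picks a random weight, samples $k$ values that would not increase the loss, and keeps the *worst* of them. Such a step contracts the distribution of the model only slightly. An entropy argument then shows that the new model reveals little about which weight was updated. The updated weight satisfies an approximate optimality condition in expectation. Since it can hardly be told apart from the others, the whole model satisfies one too.

The main contributions are as follows:

- We prove that LGD minimizes every Lipschitz convex loss (Theorem 1) and finds approximate stationary points of Lipschitz non-convex losses (Theorem 2). To our knowledge, no earlier coordinate descent method that sees only the loss along the current axis has the convex guarantee.
- We implement LGD on $m$-bit weights with one-bit replies (Theorem 3), also for heterogeneous clients (Corollary 1). A lower bound matches the number of replies up to logarithms (Theorem 4).
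- We separate the two directions of [2] for clients that train their active bits exactly. Accuracy $\varepsilon$ needs $\Omega(1/\varepsilon)$ bits per weight under any bit selection strategy (Theorem 5), and only $O(\log(1/\varepsilon))$ with learned step sizes.

## II. Related Work

### A. Coordinate Descent

The failure of coordinate minimization on nonsmooth functions goes back at least to Warga [3]. Standard guarantees therefore assume that the loss is smooth or that its nonsmooth part is separable [4], [5]. Other losses are handled by smoothing [6], dual variables [7], or a dense set of search directions [8]. The relative-interior rule [9] avoids some bad fixed points but does not ensure global optimality. LGD keeps the original loss and the coordinate axes, and stores only the current model.

### B. Optimization from Comparisons and Values

Axis-parallel comparisons suffice for smooth strongly convex losses [10], and gradient signs suffice for certain structured classes [11]. Known methods for nonsmooth losses use more information. With function values, randomized smoothing attains the rate $d\varepsilon^{-2}$ in the convex case [12] and $d\delta^{-1}\varepsilon^{-3}$ in the non-convex case [13]. Cutting-plane methods are faster at very high accuracy [14]. Lower bounds nearly quadratic in $d$ have recently been proved for binary first-order oracles [15] and for deterministic value queries [16].

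### C. Sampling and Information-Theoretic Tools

The LGD step combines the level sets of slice sampling [17] with the shrinkage law of nested sampling [18]. Coordinate hit-and-run mixes in polynomial time [19], [20], but it must test points on different lines against one stored level. Axis-parallel comparisons do not provide that test, and our proof needs no mixing bound.

Bounding a selection bias by mutual information follows Russo and Zou [21]. The proof of Theorem 4 uses the rectangle property from communication complexity, in the spirit of the coin problem [22]. The $\ell_1$ consensus penalty has been used in FL before [23].

## III. Preliminaries

### A. Federated Learning

Weights are rescaled to lie in $[0,1]^d$, and $f^*$ denotes the minimum of $f$ over this cube. With $N$ clients, the goal is to minimize $F=\frac1N\sum_i f_i$.

Let $\mathcal C_d$ be the class of convex Lipschitz functions on the cube with $|\partial_jf|\le 1/d$ almost everywhere for all $j$. Such a function varies by at most $1$, so its error is measured on a normalized scale. Entropies are in nats.

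### B. Quantization and Two-Valued Queries

The $m$-bit grid is $\mathbb G=\{0,\alpha,2\alpha,\dots,1\}$, where $\alpha=1/(2^m-1)$. A *query* consists of a model $w$ and step sizes $h_j\ge0$ such that all candidates $(w_j+h_jb_j)_{j\le d}$, $b\in\{0,1\}^d$, lie in $\mathbb G^d$. The client returns the lexicographically smallest $b$ that minimizes the loss. Two kinds of queries are considered.

- A **bit-plane query** has every $h_j\in\{0,\alpha,2\alpha,4\alpha,\dots\}$. This covers exact training of one bit per weight with a fixed quantization range. Each weight may use a different bit position or stay frozen.
- A **comparison** has exactly one nonzero $h_j$, which may be any multiple of $\alpha$. The reply is one bit. The server *learns* the step size by adapting it to earlier replies.

## IV. Methodology

Section IV-A defines LGD on real weights. Section IV-B gives its quantized and federated forms, and Section IV-C states the guarantees.

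### A. Least-Gain Descent

Freeze all weights but one, and let $\varphi:[0,1]\to\mathbb R$ be the loss as a function of the active weight. Write $y\preceq x$ if $\varphi(y)<\varphi(x)$, or if $\varphi(y)=\varphi(x)$ and $y\le x$. A comparison reveals exactly this order. The *rank* $\ell(x)$ is the Lebesgue measure of $\{y:y\preceq x\}$. If $x$ is uniform on $[0,1]$, so is $\ell(x)$.

For real $k\ge2$, a *least-gain step* replaces $x$ by a sample from the density
$$p(y\mid x)=\frac{k\,\ell(y)^{k-1}}{\ell(x)^k}\,\mathbf 1[\ell(y)\le \ell(x)].\tag{1}$$
If $\ell(x)=0$, the weight stays at $x$. For integer $k$, (1) is the law of the worst of $k$ uniform samples from $\{y:y\preceq x\}$.

LGD has positive selection probabilities $\pi_1,\dots,\pi_d$ and a schedule $K_t\ge K_0:=2/\min_j\pi_j$.

> **LGD.** Draw $w^0$ uniformly from $[0,1]^d$. At step $t=1,2,\dots$, draw $J_t\sim\pi$ independently, and apply a least-gain step with $k=K_t\pi_{J_t}$ to weight $J_t$.

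Almost surely, the loss never increases.

### B. Quantized and Federated Least-Gain Descent

**Quantized LGD.** Fix a power of two $B\le2^m$. Sort the $2^m$ grid values of the active weight by $\preceq$, and cut the list into consecutive *groups* of size $B$, numbered from $1$. If the current value lies in group $r$, draw a group $\sigma\le r$ with
$$\Pr[\sigma\le s]=\frac{\gamma(s)}{\gamma(r)},\qquad \gamma(s)=\frac{\Gamma(s+k)}{\Gamma(s)},\quad\gamma(0)=0,\tag{2}$$
where $\Gamma$ is the gamma function. Then move to a uniform element of that group. The initial model is uniform on $\mathbb G^d$. The loss can now increase, but only within one group.

For convex $\varphi$, the first $r'$ values in the list form a grid interval, for every $r'$. A step therefore takes at most $2m+2$ comparisons:

1. The current value $x$ is an endpoint of $\{y:y\preceq x\}$. One comparison with a neighbor tells which endpoint it is. Bisection on the step size finds the other with $m$ comparisons. This gives the position of $x$ in the list.
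2. The server draws the new position $r'$.
3. The interval of the first $r'$ values starts at the first $a$ for which $a+r'\alpha>1$ or $a\preceq a+r'\alpha$. This condition is monotone in $a$, so $m$ comparisons find it. One more comparison selects the worse endpoint.

**Federated LGD.** Rescaling one client's loss does not change its replies, so some common scale is needed. For $f_i\in\mathcal C_d$, give client $i$ a local model $\theta_i$ and set
$$\Phi(w,\theta_1,\dots,\theta_N)=\frac1N\sum_{i=1}^N\Big[f_i(\theta_i)+\frac1d\|\theta_i-w\|_1\Big].\tag{3}$$
The server runs quantized LGD on $\Phi$. It selects each coordinate of $w$ with probability $1/(2d)$ and each coordinate of each $\theta_i$ with probability $1/(2Nd)$. Updating $w$ needs no data. Updating $\theta_i$ needs only comparisons of client $i$'s own term in (3).

### C. Convergence Analysis

**Assumption 1.** The loss $f$ is Lipschitz, and almost everywhere on the cube
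$$\sum_j\frac{(\partial_jf)^2}{\pi_j}\le V^2,\qquad \max_j\frac{|\partial_jf|}{\pi_j}\le W.$$

The first inequality follows from the second with $V=W$. For $f\in\mathcal C_d$ and uniform $\pi$, one can take $V=W=1$.

**Theorem 1 (Convex).** *Let $f$ be convex and satisfy Assumption 1, and let $K_t=K_0+t$. For every $T\ge1$, LGD satisfies*
$$\mathbb E f(w^T)-f^*\le\mathcal E_T:=\frac{(K_0+1)V}{T}+2V\sqrt{\lambda_T}+W\lambda_T,\qquad \lambda_T=\frac{2d}{T}\ln\Big(1+\frac T{K_0}\Big).$$

With uniform $\pi$, the rule is $k=2+t/d$ and has no tuning parameter. Suppose that $\|\nabla f\|_2\le G$ and $\|\nabla f\|_\infty\le G_\infty$. After $n=T/d\ge2$ updates per weight, the error is
$$O\Big(G\sqrt d\,\sqrt{\frac{\ln n}{n}}+dG_\infty\frac{\ln n}{n}\Big).$$
Up to the logarithm, the leading term is the usual bound for $n$ full subgradient steps. On $\mathcal C_d$, the error is $O(\sqrt{\ln n/n})$ in every dimension.

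For non-convex losses, let $\partial_\delta f(w)$ be the convex hull of the Clarke subgradients at points within Euclidean distance $\delta$ of $w$ [24]. Following [25], stationarity on the cube is measured by
$$\operatorname{gap}_\delta(w)=\min_{g\in\partial_\delta f(w)}\ \max_{c\in[0,1]^d}\langle g,w-c\rangle .$$

**Theorem 2 (Non-convex).** *Let $f$ be $G$-Lipschitz on $\mathbb R^d$ and satisfy Assumption 1. Let $K_t=K\ge K_0$ and $\Delta=\mathbb Ef(w^0)-f^*$. For every $\delta>0$, LGD satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\operatorname{gap}_\delta(w^t)\le G\delta+\Big(1+\frac{2\sqrt d}{\delta}\Big)\frac{K\Delta}{T}+2V\sqrt{\frac{2d}K}+\frac{2Wd}{K}.$$

This theorem counts exact steps (1). Without convexity, sampling such a step may take many comparisons.

**Theorem 3 (Quantized).** *In the setting of Theorem 1, suppose that $\bar k:=K_T\max_j\pi_j\le2^m$. Let $B$ be the smallest power of two with $B\ge\sqrt{2^m/\bar k}$. Quantized LGD uses at most $(2m+2)T$ comparisons and satisfies*
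$$\mathbb Ef(w^T)-f^*\le\mathcal E_T+18W\sqrt{\bar k\,2^{-m}}.$$

On $\mathcal C_d$, the bound is $O(\sqrt{\ln n/n}+\sqrt{n2^{-m}})$. Accuracy $\varepsilon$ is thus reached with $m=O(\log(1/\varepsilon))$ and $O(d\varepsilon^{-2}\log^2(1/\varepsilon))$ comparisons. For a given $m$, taking $n\approx2^{m/2}$ gives error $O(\sqrt m\,2^{-m/4})$.

**Corollary 1 (Federated).** *Let $f_1,\dots,f_N\in\mathcal C_d$ be arbitrary, $n\ge2$, and $N(n+2)\le2^m$. After $T=2Ndn$ steps, federated LGD satisfies*
$$\mathbb EF(w^T)-F^*=O\Big(\sqrt{\ln n/n}+\sqrt{Nn2^{-m}}\Big).$$
*Each client uploads at most $(2m+2)n$ bits per parameter in expectation.*

No similarity between the clients is assumed. The proofs are given in the Appendix.

## V. Lower Bounds

### A. Overall Optimality

The next bound allows the algorithm to see exact loss values at arbitrary quantized models. One comparison can be simulated by two such values.

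**Theorem 4.** *Let $n\ge3$ be odd and $d\ge16n\ln n$. Suppose a randomized algorithm evaluates the loss at no more than*
$$\frac{nd}{64\ln(nd\,2^{m+1})}$$
*points of $\mathbb G^d$. Then its expected error is at least $1/(12\sqrt n)$ for some $f\in\mathcal C_d$.*

Hence $\Omega\big(d\varepsilon^{-2}/(m+\log d)\big)$ comparisons are necessary for $C\sqrt{\log d/d}\le\varepsilon\le1/C$, where $C$ is an absolute constant. In this range, restricting a method to axis-parallel comparisons costs only logarithmic factors.

### B. Effect of the Bit Selection Strategy

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For all $d\ge2$ and $m\ge1$, every randomized server that uses only bit-plane queries has expected error at least $c/m$ for some $f\in\mathcal C_d$. The number of queries is unrestricted.*

The server may query any models, so the bound also covers momentum and restarts. It concerns a client that minimizes its own loss exactly. A straight-through update as in [2], or an added penalty, can reveal gradient magnitudes and is not covered.

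## VI. Conclusion and Future Work

Choices between two values of one weight suffice to minimize every Lipschitz convex loss at a near-optimal rate. LGD achieves this by learning the step size and keeping each improvement small. Adaptive bit selection alone needs exponentially more bits per weight.

Several questions remain. The comparisons here are exact, and mini-batch noise is not treated. Weights are updated sequentially, so the number of exchanges grows with $d$ although the uplink cost per parameter does not. The exponent $1/4$ in the quantization floor may also be improvable.

## Appendix

### A. One Step on a Line

**Lemma 1.** *Let $\varphi$ be Lipschitz.*

*(a) The kernel (1) maps the uniform law to a law with density at most $k/(k-1)$.*

*(b) Let $u:[0,1]\to\mathbb R$ be Lipschitz with $u(0)\le0\le u(1)$ and $u'\le\Lambda$ almost everywhere. If $\ell(x)>0$ and $Y\sim p(\cdot\mid x)$, then*
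$$\mathbb E[\varphi'(Y)u(Y)]\le\Lambda k\,\mathbb E[\varphi(x)-\varphi(Y)].$$

*Proof.* (a) Since $\ell$ preserves the uniform law,
$$\int_0^1p(y\mid x)\,dx=k\,\ell(y)^{k-1}\int_{\ell(y)}^1r^{-k}dr\le\frac k{k-1}.$$

(b) Put $s_0=\varphi(x)$, and let $\nu(s)$ be the measure of $\{\varphi\le s\}$. Define
$$q(s)=\frac{k\,\nu(s)^{k-1}}{\ell(x)^k}\mathbf 1[s<s_0],\qquad Q(s)=\int_s^\infty q\ \ge0 .$$
The function $q$ is bounded, so $Q$ is Lipschitz.

Let $E$ be the countable set consisting of $s_0$ and the jumps of $\nu$. The derivative of a Lipschitz function vanishes almost everywhere on each level set, so $\varphi'=0$ almost everywhere on $\varphi^{-1}(E)$. For almost every other $y$, we have $\ell(y)=\nu(\varphi(y))$ and $p(y\mid x)=q(\varphi(y))$, and $q$ is continuous at $\varphi(y)$. Therefore
$$p(y\mid x)\varphi'(y)=-(Q\circ\varphi)'(y)\quad\text{almost everywhere.}$$
Integration by parts gives
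$$\mathbb E[\varphi'(Y)u(Y)]=-\big[Q(\varphi)u\big]_0^1+\int_0^1Q(\varphi)u'\le\Lambda\int_0^1Q(\varphi(y))\,dy .$$
For $s<s_0$, we have $\Pr[\varphi(Y)\le s]=(\nu(s)/\ell(x))^k$. By Fubini's theorem,
$$\int_0^1Q(\varphi(y))\,dy=\int q(s)\nu(s)\,ds=k\int_{-\infty}^{s_0}\Pr[\varphi(Y)\le s]\,ds=k\,\mathbb E[s_0-\varphi(Y)].\qquad\blacksquare$$

### B. The Updated Weight Is Hard to Identify

Let $I_t=I(J_t;w^t)$ be the mutual information between the selected index and the new model.

**Lemma 2.** $\displaystyle\sum_{t=1}^TI_t\le 2d\sum_{t=1}^T\frac1{K_t}.$

*Proof.* Let $U$ be the uniform law on the cube, $\mu_t$ the law of $w^t$, and $D_t=\mathrm{KL}(\mu_t\|U)$. Let $P_j$ be the kernel that updates weight $j$ at step $t$, and put $k_j=K_t\pi_j\ge2$.

By Lemma 1(a), $UP_j$ has density at most $k_j/(k_j-1)$. The data-processing inequality gives
$$\mathrm{KL}(\mu_{t-1}P_j\|U)\le \mathrm{KL}(\mu_{t-1}P_j\|UP_j)+\ln\frac{k_j}{k_j-1}\le D_{t-1}+\frac2{k_j}.$$
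Since $\mu_t=\sum_j\pi_j\,\mu_{t-1}P_j$, the chain rule gives
$$D_t+I_t=\sum_j\pi_j\,\mathrm{KL}(\mu_{t-1}P_j\|U)\le D_{t-1}+\frac{2d}{K_t}.$$
Sum over $t$, using $D_0=0$ and $D_T\ge0$. $\blacksquare$

In particular, every $w^t$ has a density. Hence $\nabla f(w^t)$ exists and all ranks are positive, almost surely.

**Lemma 3.** *Let $c:[0,1]^d\to[0,1]^d$ be Lipschitz, and put $u(w)=w-c(w)$. Suppose that for every $j$, $\partial_ju_j\le\Lambda$ almost everywhere on every line parallel to axis $j$. Then*
$$\mathbb E\langle\nabla f(w^t),u(w^t)\rangle\le\Lambda K_t\,\mathbb E[f(w^{t-1})-f(w^t)]+2V\sqrt{I_t}+WI_t.\tag{4}$$

*Proof.* Put $Z_j=u_j\,\partial_jf/\pi_j$. Since $|u_j|\le1$,
$$\sum_j\pi_jZ_j=\langle\nabla f,u\rangle,\qquad\sum_j\pi_jZ_j^2\le V^2,\qquad|Z_j|\le W.$$
Moreover, $u_j\le0$ where $w_j=0$, and $u_j\ge0$ where $w_j=1$. Conditioning on $(w^{t-1},J_t)$ and applying Lemma 1(b) yields
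$$\mathbb E Z_{J_t}(w^t)\le\Lambda K_t\,\mathbb E[f(w^{t-1})-f(w^t)].\tag{5}$$

Let $\rho_j=\Pr[J_t=j\mid w^t]$ and $\eta_j=\sqrt{\rho_j}-\sqrt{\pi_j}$. Then $\rho_j-\pi_j=2\sqrt{\pi_j}\,\eta_j+\eta_j^2$. By the Cauchy–Schwarz inequality,
$$\sum_j(\pi_j-\rho_j)Z_j(w^t)\le2V\|\eta\|_2+W\|\eta\|_2^2 .$$
The standard Hellinger bound $\|\eta\|_2^2\le\mathrm{KL}(\rho\|\pi)$ gives $\mathbb E\|\eta\|_2^2\le I_t$. Take expectations, apply Jensen's inequality, and add (5). $\blacksquare$

### C. Proofs of Theorems 1 and 2

**Theorem 1.** Let $c$ be constant and equal to a minimizer, so that $\Lambda=1$. Put $a_t=\mathbb Ef(w^t)-f^*$. By convexity, the left side of (4) is at least $a_t$. Since $K_t=K_{t-1}+1$,
$$(K_t+1)a_t\le(K_{t-1}+1)a_{t-1}+2V\sqrt{I_t}+WI_t.\tag{6}$$
Lemma 2 gives $\sum_tI_t\le2d\ln(1+T/K_0)=T\lambda_T$, and hence $\sum_t\sqrt{I_t}\le T\sqrt{\lambda_T}$. Also $a_0\le V$, because $\|\nabla f\|_1\le V$ by the Cauchy–Schwarz inequality. Sum (6) over $t$ and divide by $K_T+1\ge T$. $\blacksquare$

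**Theorem 2.** Put $r=\delta/2$. By the minimax theorem, for every $y\in\mathbb R^d$ there is $c_0(y)\in[0,1]^d$ such that
$$\langle g,y-c_0(y)\rangle\ge\operatorname{gap}_r(y)\quad\text{for all }g\in\partial_rf(y).$$
The measurable maximum theorem allows $c_0$ to be chosen measurable.

If $f$ is differentiable at $w$ and $\|y-w\|_2\le r$, then $\nabla f(w)\in\partial_rf(y)\subseteq\partial_\delta f(w)$. Therefore
$$\langle\nabla f(w),w-c_0(y)\rangle\ge\operatorname{gap}_r(y)-Gr\ge\operatorname{gap}_\delta(w)-G\delta .$$
Let $c(w)$ be the average of $c_0$ over the ball of radius $r$ around $w$. The same lower bound holds with $c(w)$ in place of $c_0(y)$.

Let $\omega_d$ be the volume of the unit ball. Uniform laws on two such balls, with centers at distance $h$, have total variation distance at most $h\omega_{d-1}/(r\omega_d)\le h\sqrt d/r$. Thus each component of $c$ is $\sqrt d/r$-Lipschitz, and Lemma 3 applies with $\Lambda=1+2\sqrt d/\delta$. Average (4) over $t$. The loss differences telescope to at most $\Delta$, and Lemma 2 gives $\frac1T\sum_tI_t\le2d/K$. $\blacksquare$

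### D. Proofs of Theorem 3 and Corollary 1

**Lemma 4.** *Let $\varphi$ be convex and $L$-Lipschitz. For $y\in\mathbb G$, let $g(y)$ be a subgradient with $|g(y)|\le L$.*

*(a) The quantized step maps the uniform law on $\mathbb G$ to a law with relative density at most $k/(k-1)$.*

*(b) For every $x\in\mathbb G$ and $c\in[0,1]$, the new value $Y$ satisfies*
$$\mathbb E[g(Y)(Y-c)]\le k\,\mathbb E[\varphi(x)-\varphi(Y)]+L\big((k+1)B\alpha+12/B\big).$$

*Proof.* (a) We have
$$\gamma(s)-\gamma(s-1)=\frac{k\,\Gamma(s+k-1)}{\Gamma(s)},\qquad \frac{k-1}{\gamma(r)}=\frac{\Gamma(r)}{\Gamma(r+k-1)}-\frac{\Gamma(r+1)}{\Gamma(r+k)}.$$
The second identity telescopes, so $\sum_{r\ge s}(\gamma(s)-\gamma(s-1))/\gamma(r)\le k/(k-1)$. All groups have equal size, which proves (a).

(b) Let $S_s$ be the union of the first $s$ groups. Put
$$\phi_s=\max_{S_s}\varphi,\qquad\phi_0=\min_{\mathbb G}\varphi,\qquad A_s=\sum_{y\in S_s}g(y)(y-c).$$
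Each value in the sorted list after the first is adjacent to an earlier one. Hence $0\le\phi_s-\phi_{s-1}\le LB\alpha$.

We first show that
$$A_s=\sum_{y\in\mathbb G}(\phi_s-\varphi(y))_+-\beta_s+e_s,\qquad|e_s|\le6L,\tag{7}$$
where
$$\beta_s=\frac{c\,(\phi_s-\varphi(0))_++(1-c)(\phi_s-\varphi(1))_+}{\alpha}.$$
For $s=0$, all terms vanish. For $s\ge1$, let $a\le b$ be the endpoints of $S_s$, and put $\chi=\phi_s-\varphi$.

In $A_s$, drop the term $y=b$, and replace every other $g(y)$ by $(\varphi(y+\alpha)-\varphi(y))/\alpha$. This quotient lies in $[g(y),g(y+\alpha)]$, so the total change is at most $3L$. Summation by parts turns the resulting sum into
$$\frac{\chi(a)(a-c)-\chi(b)(b-c)}{\alpha}+\sum_{a<y\le b}\chi(y).$$
Including $y=a$ in the last sum changes it by at most $L$. If $a=0$, the term at $a$ equals the corresponding term of $-\beta_s$. If $a>0$, that term of $\beta_s$ is zero. In this case $\varphi(a-\alpha)\ge\phi_s$, so $0\le\chi(a)\le L\alpha$, and the term at $a$ has size at most $L$. The endpoint $b$ is symmetric. This proves (7).

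Since $\beta_s$ is nondecreasing and $|S_s|=sB$, (7) gives
$$A_s-A_{s-1}\le sB(\phi_s-\phi_{s-1})+12L .$$
Let $x$ lie in group $r$, and put $p_s=\Pr[\sigma=s]$. By (2), $(s-1)p_s=k\Pr[\sigma\le s-1]$ for $s\le r$. Therefore
$$
\begin{aligned}
\mathbb E[g(Y)(Y-c)]&=\sum_{s\le r}\frac{p_s}{B}(A_s-A_{s-1})\\
&\le k\sum_{s\le r}\Pr[\sigma\le s-1](\phi_s-\phi_{s-1})+LB\alpha+\frac{12L}B\\
&=k\,\mathbb E[\phi_r-\phi_\sigma]+LB\alpha+\frac{12L}B .
\end{aligned}
$$
Finally, $\phi_r\le\varphi(x)+LB\alpha$ and $\phi_\sigma\ge\varphi(Y)$. $\blacksquare$

**Theorem 3.** At each point of $\mathbb G^d$, fix a subgradient that is a limit of gradients obeying Assumption 1. Use it in place of $\nabla f$. Lemma 2 holds with $U$ uniform on $\mathbb G^d$, by Lemma 4(a).

Apply Lemma 4(b) with $L=W\pi_j$. For a constant $c$, inequality (5) then holds with the additional term
$$\xi=W\big((\bar k+1)B\alpha+12/B\big).$$
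The rest of Lemma 3 is unchanged, so (6) also holds with $\xi$ added. Summing gives error at most $\mathcal E_T+\xi$.

Since $\alpha\le2^{1-m}$, $\bar k+1\le\frac32\bar k$, and $\sqrt{2^m/\bar k}\le B<2\sqrt{2^m/\bar k}$, we have $\xi\le18W\sqrt{\bar k2^{-m}}$. The comparisons were counted in Section IV-B. $\blacksquare$

**Corollary 1.** Each $f_i$ is $(1/d)$-Lipschitz in $\ell_1$. Hence $\Phi\ge F(w)$, with equality when all $\theta_i=w$. So $\Phi^*=F^*$, and it suffices to bound the error of $\Phi$.

The function $\Phi$ is convex in $(N+1)d\le2Nd$ variables and satisfies Assumption 1 with $V=W=4$. Here $K_0=4Nd$, $\lambda_T\le\frac2n\ln(1+n/2)$, and $\bar k=N(n+2)$. Theorem 3 gives the error bound. Each client is selected $dn$ times in expectation. $\blacksquare$

### E. Proof of Theorem 4

Let $v_1,\dots,v_n$ be independent and uniform in $\{\pm1\}^d$, and put
$$f(w)=\frac1d\max_i\langle v_i,w-\tfrac12\mathbf 1\rangle\in\mathcal C_d .$$
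It suffices to bound the average error of a deterministic algorithm.

*The optimum.* Set $w_j^\circ=1$ if $\sum_iv_{ij}<0$, and $w^\circ_j=0$ otherwise. At $w^\circ$, each affine piece is an average of $d$ independent $\pm\frac12$ variables. By Khintchine's inequality, their mean is $-\mathbb E|\sum_iv_{i1}|/(2n)\le-1/(2\sqrt{2n})$. The sub-Gaussian maximal inequality gives
$$\mathbb Ef^*\le-\frac1{2\sqrt{2n}}+\sqrt{\frac{\ln n}{2d}}\le-\frac1{4\sqrt{2n}} .$$

*The algorithm.* With each value, also reveal the smallest index that attains the maximum. Each query then has at most $nd\,2^{m+1}$ possible answers. The transcript $\Pi$ therefore has entropy $H(\Pi)\le nd/64$.

Each answer imposes a separate condition on each $v_i$, so the $v_i$ remain independent given $\Pi$. Put $M_i=\mathbb E[v_i\mid\Pi]$. For $i\ne i'$, it follows that $\mathbb E\langle M_i,M_{i'}\rangle=\mathbb E\langle v_i,v_{i'}\rangle=0$. Pinsker's inequality and the independence of the entries give
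$$\mathbb E\Big\|\sum_iM_i\Big\|_2^2=\sum_{i,j}\mathbb EM_{ij}^2\le2\sum_{i,j}I(v_{ij};\Pi)\le2H(\Pi)\le\frac{nd}{32}.$$
The output $\hat w$ is a function of $\Pi$, and $\|\hat w-\frac12\mathbf 1\|_2\le\sqrt d/2$. Bounding the maximum from below by the average,
$$\mathbb Ef(\hat w)\ge\frac1{nd}\,\mathbb E\Big\langle\sum_iM_i,\ \hat w-\tfrac12\mathbf 1\Big\rangle\ge-\frac1{8\sqrt{2n}} .$$
The expected error is thus at least $1/(8\sqrt{2n})>1/(12\sqrt n)$. $\blacksquare$

### F. Proof of Theorem 5

We construct two convex valleys that slope in opposite directions and answer all bit-plane queries identically.

*An auxiliary function.* Let $\mathcal D=\{0\}\cup\{\pm2^i:i\in\mathbb Z\}$, and define $\psi(p+\sqrt2q)=q$ for $p,q\in\mathcal D$. This is unambiguous because $\sqrt2$ is irrational. Ratios of nonzero elements of $\mathcal D$ are signed powers of two, so
$$|p+\sqrt2q|\ge\tfrac14\max(|p|,|q|).\tag{8}$$

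By (8), the only nonzero accumulation points of the domain are the points $p$ and $\sqrt2q$, and they belong to the domain. Near $p$, we have $\psi(v)=(v-p)/\sqrt2$. Near $\sqrt2q$, we have $\psi(v)=q$. Thus $\psi(v)/v$ is defined on a closed subset of the circle $(0,\infty)/2^{\mathbb Z}$ and is locally the restriction of a smooth function. A partition of unity extends $\psi$ to an odd function that is smooth away from $0$ and satisfies $\psi(2v)=2\psi(v)$.

Let $\zeta$ be a smooth even cutoff, equal to $0$ for $|v|\le1/16$ and to $1$ for $|v|\ge1/8$. Put $\tau(z)=\alpha\,(\zeta\psi)(z/\alpha)$. Then $\tau$ is odd, and for an absolute constant $C>0$,
$$|\tau'|\le C,\qquad|\tau''(z)|\le \frac{C}{|z|+\alpha}.$$

*The two losses.* On $[0,1]^2$, define
$$z=(w_1-\tfrac12)+\sqrt2\,(w_2-\tfrac12),\qquad X=w_2-\tfrac12-\tau(z),$$
$$\Psi(z)=\int_0^{|z|}\big(3C+C\ln(1+v/\alpha)\big)\,dv,\qquad F_\pm=\Psi(z)\pm X .$$
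Both $F_\pm$ are convex, since $\Psi''\ge|\tau''|$ away from the convex kink at $0$. Their partial derivatives are bounded by $C'm$ for an absolute constant $C'$.

The square contains points with $z=0$ and $X=\pm\frac13$, so $\min F_\pm\le-\frac13$. Also $F_++F_-\ge0$. Every point therefore has error at least $\frac13$ on average over the two signs.

*The replies coincide.* Take two distinct candidates $w,w'$ of a bit-plane query, with values $z,X$ and $z',X'$. Then $w'-w=\alpha(p,q)$ for integers $p,q\in\mathcal D$. Put $R=(z'-z)/2$ and $e=(z'+z)/2$.

By (8), $|R|\ge\alpha/8$. Hence $2\tau(R)=\alpha q=w_2'-w_2$. Since $\tau$ is odd,
$$X'-X=2\tau(R)-\tau(R+e)-\tau(R-e).$$
The absolute value of this expression is at most $2C|e|$. Writing $-\tau(R-e)=\tau(e-R)$ shows that it is also at most $4C|R|$. Since $\big||z'|-|z|\big|=2\min(|e|,|R|)$,
$$|X'-X|\le2C\,\big||z'|-|z|\big|.$$
The slope of $\Psi$ in $|z|$ is at least $3C$. So for either sign, $F_\pm(w')-F_\pm(w)$ has the sign of $|z'|-|z|$, including when the latter is zero. The two losses give the same reply to every bit-plane query.

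*General dimension.* Place $F_+$ or $F_-$, chosen independently and uniformly, on each of $\lfloor d/2\rfloor$ disjoint pairs of coordinates. Divide the sum by $C'md$ to obtain $f\in\mathcal C_d$. Every query separates over the pairs, so the transcript is independent of the chosen signs. The expected error is at least
$$\frac{\lfloor d/2\rfloor}{3C'md}\ge\frac1{9C'm}.\qquad\blacksquare$$
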